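# Counting the Phases of Local Elasticity During Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Local elasticity ($S_{\rm rel}$) measures how strongly a gradient step on one data point moves the prediction at another. Dan, Mukherjee, Das and Gampa observed that it passes through two phases, and computed it exactly for a quadratic predictor with $n$ orthogonal features. We ask how many phases this model can have. Counting parameters suggests $O(n)$.

We show that $S_{\rm rel}$ can cross a level $(\pi^{-2}-o(1))\,n\log n$ times, even with Gaussian inputs, noiseless labels and a uniform initialization. For symmetric initializations and a bounded condition number, we prove that $n\log n$ is the exact order of the number of transitions visible at exponentially fine resolution. At one initialization, polynomial resolution already reveals this many. As a consequence, a one-hidden-layer $\tanh$ network on the line can change sign a number of times that is superlinear in its width.

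## 1 Introduction

One way to study the training of a predictor is to follow a simple statistic of its updates. The following statistic was introduced in [HS19], and its time evolution was studied in [DMDG21].

**Definition 1 ($S_{\rm rel}$).** Let $\mathbf w_t$ be the weights of a predictor $f$ at time $t$. Let $\mathbf w_t^+$ be the result of a gradient step of length $\eta$ on the loss at the sample $(\mathbf x,y)$. For a probe point $\mathbf x'$,
$$S_{\rm rel}(t)=\lim_{\eta\to0}\frac{|f(\mathbf w_t^+,\mathbf x')-f(\mathbf w_t,\mathbf x')|}{|f(\mathbf w_t^+,\mathbf x)-f(\mathbf w_t,\mathbf x)|}.$$

Training is called elastic when this ratio is small and inelastic when it is large. The regression experiments of [DMDG21] show an elastic phase followed by an inelastic one. That paper supports this picture with an exactly solved model, which it plots for three features.

Each feature of that model is learnt once, along a monotone logistic curve, so one might expect each feature to add a bounded number of phases. This leads to the question we study.

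> With $n$ features, how often can training switch between elastic and inelastic behaviour?

### 1.1 An Overview

- In Section 2 we reduce the question to counting sign changes of sums of logistic functions.
- In Section 3 we give two constructions with order $n\log n$ transitions. The first works at every initialization scale. The second has swings that are only polynomially small.
- In Section 4 we prove the matching upper bound. We also show that a probe comparable in size to the sample sees few phases, however large $n$ is.
- The longer proofs are in Appendices A and B.

### 1.2 A Definition of the Number of Phase Transitions

We use the model of [DMDG21, Section 5],
$$f(\mathbf w,\mathbf x)=\alpha(\mathbf x)+\sum_{r=1}^n\beta_r(\mathbf x)w_r^2,\qquad \mathbb E[\beta_q\beta_r]=b_r\delta_{qr},\qquad a_r:=\mathbb E[(y-\alpha)\beta_r]>0 .$$
Gradient flow on the population square loss gives $\frac{d}{dt}w_r^2=w_r^2(a_r-b_rw_r^2)$, in a suitable unit of time. The numbers $a_r$ are the *rates*.

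Call an instance *$\rho$-symmetric* if $w_r(0)^2=\rho\,a_r/b_r$ for all $r$, so that each coefficient starts at the same fraction of its final value. The two-feature theorem of [DMDG21] concerns instances of this kind. Throughout, $0<\rho\le\frac12$ and
$$\tau=\log\frac{1-\rho}{\rho}\ge0,\qquad g(t)=\frac1{1+e^{\tau-t}} .$$
The solution found in [DMDG21] then reads
$$w_r(t)^2=\frac{a_r}{b_r}\,g(a_rt),\qquad S_{\rm rel}(t)=\frac{\left|\sum_r\beta_r(\mathbf x')\beta_r(\mathbf x)w_r(t)^2\right|}{\sum_r\beta_r(\mathbf x)^2w_r(t)^2}.\tag{1}$$

Write $\|\cdot\|$ for the supremum norm on $[0,\infty)$. For $\delta>0$, let ${\rm alt}_\delta(F)$ be the largest $N$ for which there are times $0\le t_0<\dots<t_N$ at which $F$ alternates in sign and $|F|\ge\delta$. It is $0$ if there are no such times.

**Definition 2 (Transitions at resolution $\epsilon$).** Let $\mathsf T_{\rho,\kappa}(n,\epsilon)$ be the supremum of
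$${\rm alt}_{\epsilon\|S_{\rm rel}\|}(S_{\rm rel}-\ell).$$
The supremum is over all $\rho$-symmetric instances with $n$ features and $\max a_r/\min a_r\le\kappa$, all pairs $(\mathbf x,\mathbf x')$ with $S_{\rm rel}\not\equiv0$, and all levels $\ell>0$.

Thus a transition counts if it overshoots the level, on both sides, by a fraction $\epsilon$ of the height of the plot.

### 1.3 A Summary of Our Theoretical Results About $S_{\rm rel}$

**Theorem 1.1.** Fix $\rho\in(0,\frac12]$, $\kappa>1$ and $\gamma>0$. As $n\to\infty$:

(a) $\mathsf T_{\rho,\kappa}(n,e^{-\gamma n})=\Theta(n\log n)$.

(b) If $\rho=\frac12$ and $\kappa\ge e^8$, then also $\mathsf T_{\rho,\kappa}(n,n^{-\gamma})=\Theta(n\log n)$.

The lower bounds are attained with Gaussian inputs, noiseless linear labels, $0\le S_{\rm rel}\le1$ and $\ell=\frac12$.

| Setting | Number of transitions | Result |
|---|---|---|
| Any $\rho$, rates arbitrarily close together | at least $(\pi^{-2}-o(1))n\log n$ is possible | Theorem 3.1 |
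| $\rho=\frac12$, resolution $c/J$, $3\le J\le n^{1/3}$ | at least $cn\log J$ is possible | Theorem 3.3 |
| Resolution at least $e^{-O(n)}$, $\kappa\le n^{O(1)}$ | always $O(n\log n)$ | Theorem 4.2 |
| Probe comparable to the sample, swings of fixed size | bounded independently of $n$ | Theorem 4.3 |

**Remark.** The formal two-phase hypothesis of [DMDG21] constrains an early time interval and a final one. Our examples do not contradict it, since they concern what happens in between.

### 1.4 A Review of Related Literature

Local elasticity was related to the tangent kernel in [HS19, CHS20]. Logistic learning curves go back to [SMG14]. The stage-wise training of diagonal linear networks from small initialization is described in [PF23]. These works do not count oscillations of $S_{\rm rel}$.

Several families close to ours have only linearly many sign changes. This holds for sums of $n$ real exponentials, by Descartes' rule, and for shallow ReLU networks on the line. A linear bound for Coulomb potentials on a line is proved in [BKLNZ26].

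For sigmoid networks, the classical upper bounds [KM97, BS14] are exponential in a power of the width. Lezeau and Lotz [LL26] give bounds for rational first-layer weights, and their examples use a number of units proportional to the number of oscillations. We know of no earlier example with superlinearly many sign changes.

We borrow several ideas:

- Poles are used to study sigmoid networks in [Fef94].
- Finite differences of neurons are used to produce derivatives in [LLPS93].
- Pólya [Pol43] showed that high derivatives of a meromorphic function are governed by the nearest poles.
- Our upper bound uses Turán's lemma [Naz93].

The new observation is that, in logarithmic time, a logistic curve has a long row of poles at almost the same distance from the real axis. Each of these poles governs its own stretch of training.

## 2 From $S_{\rm rel}$ to Sums of Logistic Functions

Below, $c$ and $C$ denote positive constants that depend only on $\rho$. Let $\mathsf A_{\rho,\kappa}(n,\epsilon)$ be the supremum of ${\rm alt}_{\epsilon\|F\|}(F)$ over all nonzero functions
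$$F(t)=\sum_{r=1}^nc_r\,g(a_rt),\qquad c_r\in\mathbb R,\quad a_r\in[1,\kappa].\tag{2}$$
It is non-decreasing in $n$ and $\kappa$, and non-increasing in $\epsilon$.

**Lemma 2.1.** $\ \mathsf A_{\rho,\kappa}(n,2\epsilon/\rho)\le\mathsf T_{\rho,\kappa}(n,\epsilon)\le2\mathsf A_{\rho,\kappa}(n,\rho\epsilon/2)+4.$

*Proof.* For the first inequality, take $F$ as in (2) with $\|F\|=1$. Let the inputs have law $\mathcal N(0,{\rm diag}(a_r))$. Take $\alpha=0$, $\beta_r(\mathbf x)=x_r$, $y=\sum_rx_r$ and $w_r(0)^2=\rho$. This instance has $b_r=a_r$ and $w_r^2=g(a_rt)$.

Choose $x_r=1$ and $x'_r=\frac12(1+\rho nc_r)$. The function $Q=\sum_rg(a_rt)$ takes values in $[\rho n,n]$, so (1) gives
$$S_{\rm rel}=\frac12+\frac{\rho n}{2Q}F\in[0,1].$$
Hence $S_{\rm rel}-\frac12$ has the sign of $F$ and modulus at least $\frac\rho2|F|$.

For the second inequality, write (1) as $|P|/Q$. Rescale so that $\min a_r=1$, $\|S_{\rm rel}\|=1$ and $Q(\infty)=1$. Then $\rho\le Q\le1$, and we may assume $\ell\le1$. The functions $F_\pm=\pm P-\ell Q$ have the form (2), and $\|F_\pm\|\le2$.

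Suppose there are $N$ transitions. At least $N/2$ of the times $t_i$ have $S_{\rm rel}\ge\ell+\epsilon$. For one choice of sign, at least $N/4$ of these satisfy $F_\pm\ge\rho\epsilon$. Between any two of them is a time with $S_{\rm rel}\le\ell-\epsilon$, and there $F_\pm\le-\rho\epsilon$. Thus ${\rm alt}_{\rho\epsilon}(F_\pm)\ge N/2-2$. ∎

The poles of $g$ are $z_m=\tau+i\pi m$, for odd integers $m$, and each has residue $1$. The partial fraction expansion of $\tanh$ gives
$$g(t)=\rho+\sum_{m\ \rm odd}\frac{t}{z_m(t-z_m)}.\tag{3}$$
For $m>0$ put $\vartheta_m=\arg z_m$, and let $\vartheta=\vartheta_1$. Then $0<\vartheta\le\vartheta_m\le\pi/2$. We write $G(u)=g(e^u)$ for the learning curve in logarithmic time.

## 3 Instances with Order $n\log n$ Phases

**Theorem 3.1 (Every Initialization Scale).** For every $\rho\in(0,\frac12]$ and $\kappa>1$,
$$\mathsf A_{\rho,\kappa}\big(n,(\vartheta/2)^n\big)\ge(\pi^{-2}-o(1))\,n\log n .$$
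The examples satisfy $\sum_rc_r=0$.

The proof is in Appendix A.1, and its idea is as follows. With $n$ nearby rates one can approximate $G^{(n-1)}$. The poles of $G$ lie near $\log(\pi m)\pm i\pi/2$. For odd $m$ up to about $\sqrt n$, the $m$-th pair dominates this derivative on an interval of length about $2/m$. There it causes about $4n/(\pi^2m)$ sign changes, and the harmonic sum supplies the logarithm.

**Corollary 3.2.** For every $\kappa>1$, there are networks $\sum_{r=1}^nc_r\tanh(a_rt)$ with $a_r\in[1,\kappa]$ that change sign at least $(2\pi^{-2}-o(1))\,n\log n$ times on $\mathbb R$.

*Proof.* Take $\rho=\frac12$, so that $\tanh t=2g(2t)-1$. Apply Theorem 3.1, using $\sum_rc_r=0$ and the oddness of $\tanh$. ∎

**Remark.** If the rates are exactly equal, the function (1) is constant. So an arbitrarily small spread of the rates raises the possible number of transitions from zero to order $n\log n$.

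Theorem 3.1 guarantees only exponentially small swings. The next construction makes them much larger.

**Theorem 3.3 (Polynomial Resolution).** There is an absolute constant $c>0$ such that, for all large $n$ and all integers $3\le J\le n^{1/3}$,
$$\mathsf A_{1/2,\,e^8}(n,c/J)\ge c\,n\log J .$$

The proof is in Appendix A.2. In particular, for every $B$ there is a fixed resolution at which more than $Bn$ transitions are possible for all large $n$.

## 4 A Matching Upper Bound on the Number of Phases

Let $\Omega=\{|z|\le1/\kappa\}\cup\{|\arg z|\le\vartheta/4\}$. Every function of the form (2) is holomorphic near $\Omega$.

**Lemma 4.1.** Let $F$ be as in (2), and let $L\ge2$. Suppose that $|F|\le e^L\delta$ on $\Omega$, and that $|F(t)-F(\infty)|<\delta$ for $t\ge L$. Then ${\rm alt}_\delta(F)\le CL\log(\kappa L)$.

*Proof.* Consider times at which $F$ alternates in sign with $|F|\ge\delta$. At most one of them is at least $L$.

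Put $q=1+\frac12\sin(\vartheta/4)$. Cover $[0,L]$ by $[0,1/(4\kappa)]$ and at most $C\log(\kappa L)$ intervals of the form $[t,qt]$.

Suppose that one of these intervals contains one of our times, $t_*$. Take the disc centred at $t_*$ of radius $1/(2\kappa)$ in the first case, and of radius $t_*\sin(\vartheta/4)$ in the second. This disc lies in $\Omega$, and the concentric disc of half the radius contains the interval. By Jensen's formula, the interval contains at most $L/\log2$ zeros of $F$. It therefore contains at most $1+L/\log2$ of our times. ∎

In our examples the coefficients $c_r$ are enormous compared with $\|F\|$. The main step of the upper bound is to control $F$ on $\Omega$ by $\|F\|$ alone, at a cost that is only exponential in $n$.

**Theorem 4.2.** Let $n\ge2$, $\kappa\ge1$ and $0<\epsilon<1$, and put $L=n+\log(\kappa/\epsilon)$. Then
$$\mathsf A_{\rho,\kappa}(n,\epsilon)\le CL\log(\kappa L).$$

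The proof is in Appendix B.

*Proof of Theorem 1.1.* We pass between $\mathsf T$ and $\mathsf A$ by Lemma 2.1. Both upper bounds follow from Theorem 4.2.

For the lower bound in (a), apply Theorem 3.1 with $n'=\lfloor c'n\rfloor$ terms. Here $c'\le1$ is chosen so small that $(\vartheta/2)^{n'}\ge2e^{-\gamma n}/\rho$ for large $n$. For the lower bound in (b), apply Theorem 3.3 with $J=\lfloor n^{\min(\gamma/2,\,1/3)}\rfloor$. ∎

The probes in our examples are much larger than the sample. The next result shows that this cannot be avoided.

**Theorem 4.3 (Comparable Probes See Few Phases).** Consider a $\rho$-symmetric instance with $\max a_r/\min a_r\le\kappa$. Suppose that $|\beta_r(\mathbf x')|\le K|\beta_r(\mathbf x)|$ for all $r$, where $K\ge1$. Let $0<\delta\le1$ and $L=2+\log(K/\delta)$. Then, for every level $\ell$ and every $n$,
$${\rm alt}_\delta(S_{\rm rel}-\ell)\le CL\log(\kappa L).$$

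*Proof.* Since $0\le S_{\rm rel}\le K$, we may assume $0<\ell\le K$. Normalize $\min a_r=1$ and $Q(\infty)=1$, and define $F_\pm$ as in Lemma 2.1. The moduli of the coefficients of $F_\pm$ sum to at most $2K$. Hence $|F_\pm|\le CK$ on $\Omega$, and $|F_\pm(t)-F_\pm(\infty)|\le CKe^{-t}$.

Lemma 4.1 now gives ${\rm alt}_{\rho\delta}(F_\pm)\le CL\log(\kappa L)$. The last paragraph of the proof of Lemma 2.1 transfers this bound to $S_{\rm rel}$. ∎

For fixed $\kappa$, order $n\log n$ transitions therefore require $K/\delta$ to be exponential in $n$.

## 5 Conclusion

In the solvable model of [DMDG21], local elasticity can have superlinearly many phases, although each feature is learnt monotonically. For symmetric instances with a bounded condition number, the worst case at the resolutions of Theorem 1.1 has order exactly $n\log n$. Probes comparable to the sample see few phases, which is consistent with the simple plots reported there.

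Our lower bounds apply to the full model, since symmetric instances are special cases of it. Our upper bound uses both the symmetry and the finite resolution. We have not determined whether $O(n\log n)$ remains valid when either assumption is dropped.

## References

- [BKLNZ26] G. Binyamini, A. Kiro, A. Logunov, D. Novikov, D. Zakharov. Estimating the number of real zeros of linear combinations of radicals of polynomials. arXiv:2609.02871.
- [BS14] M. Bianchini, F. Scarselli. On the complexity of neural network classifiers: a comparison between shallow and deep architectures. *IEEE Trans. Neural Netw. Learn. Syst.* 25 (2014).
- [CHS20] S. Chen, H. He, W. J. Su. Label-aware neural tangent kernel: toward better generalization and local elasticity. arXiv:2010.11775.
- [DMDG21] S. Dan, A. Mukherjee, A. Das, P. Gampa. Dynamics of local elasticity during training of neural nets. arXiv:2111.01166.
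- [Fef94] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10 (1994).
- [HS19] H. He, W. J. Su. The local elasticity of neural networks. arXiv:1910.06943.
- [KM97] M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. Syst. Sci.* 54 (1997).
- [LL26] P. Lezeau, M. Lotz. Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370.
- [LLPS93] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6 (1993).
- [Naz93] F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5 (1993).
- [PF23] S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. arXiv:2304.00488.
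- [Pol43] G. Pólya. On the zeros of the derivatives of a function and its analytic character. *Bull. Amer. Math. Soc.* 49 (1943).
- [SMG14] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR 2014.
- [TW14] L. N. Trefethen, J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review* 56 (2014).

## A Proofs of Section 3

### A.1 Proof of Theorem 3.1

Put $N=n-1$ and $p_m=\log z_m$, using the principal branch. Fix $\delta\in(0,\frac1{10})$.

**The expansion in poles.** By (3),
$$G(u)=\rho+\sum_m z_m^{-1}\big(1-e^{-(u-p_m)}\big)^{-1}.$$
Differentiating the partial fraction expansion of $(1-e^{-v})^{-1}$ gives, for $N\ge2$,
$$\frac{(-1)^N}{N!}G^{(N)}(u)=\sum_{m\ \rm odd}\ \sum_{k\in\mathbb Z}\frac1{z_m\,(u-p_m-2\pi ik)^{N+1}}.\tag{4}$$

Every pole is at distance at least $\vartheta$ from the real axis. So for real $u$,
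$$\sum_k|u-p_m-2\pi ik|^{-3}\le C\big(1+\big|u-\log|z_m|\big|\big)^{-2}.$$
Also, the sum of $|z_m|^{-1}$ over those $m$ with $\log|z_m|$ in a given unit interval is uniformly bounded. It follows that
$$\Sigma:=\sup_{u\in\mathbb R}\sum_{m,k}\frac{1}{|z_m|\,|u-p_m-2\pi ik|^{3}}<\infty,\qquad \sup_{\mathbb R}|G^{(N)}|\le N!\,\Sigma\,\vartheta^{2-N}.\tag{5}$$

**The interval governed by each pole.** Let
$$p(v)=\log(\tau+ie^v)=v+\tfrac{i\pi}2+\log(1-i\tau e^{-v}).$$
For $m>0$ we have $p_m=p(v_m)$, where $v_m=\log(\pi m)$. Put
$$U={\rm Re}\,p+\frac{{\rm Im}\,p\cdot{\rm Im}\,p'}{{\rm Re}\,p'}.$$
For real $u$, this gives $\partial_v|u-p(v)|^2=2\,{\rm Re}\,p'(v)\,(U(v)-u)$.

As $v\to\infty$, we have $U(v)-v\to0$, $U'(v)\to1$ and ${\rm Re}\,p'(v)\to1$. Integrating, we find a $V$ such that for $v,v_*\ge V$ and $u=U(v_*)$,
$$(1-\tfrac\delta4)(v-v_*)^2\le|u-p(v)|^2-|u-p(v_*)|^2\le(1+\tfrac\delta4)(v-v_*)^2.\tag{6}$$

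For odd $m\ge m_0$, where $m_0=m_0(\delta,\rho)$ is large, define
$$I_m=U\big([v_m-\tfrac{1-\delta}m,\ v_m+\tfrac{1-\delta}m]\big).$$
We have $|v_{m\pm2}-v_m|\ge(2-\delta)/m$. So these intervals are disjoint, and each has length at least $2(1-2\delta)/m$.

Let $u=U(v_*)\in I_m$ and $D=|u-p_m|^2$. As $m\to\infty$, $D\to\pi^2/4$ uniformly on $I_m$, so we may assume $2\le D\le3$. If $m'\ne m$ is positive and odd, then $|v_{m'}-v_*|\ge1/m$. When also $v_{m'}\ge V$, (6) gives
$$|u-p_{m'}|^2-D\ge\frac{(1-\frac\delta4)-(1+\frac\delta4)(1-\delta)^2}{m^2}\ge\frac\delta{m^2}.$$
The finitely many $p_{m'}$ with $v_{m'}<V$ are at distance at least $2$ from $u$, once $m_0$ is large. So are all poles with $k\ne0$. Conjugate poles are equally far from $u$.

Thus every pole other than $p_m$ and $\overline{p_m}$ has squared distance at least $D+\delta/m^2$ from $u$.

**Counting sign changes.** By (5), these other poles contribute to (4) at most
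$$\Sigma\,(D+\delta/m^2)^{-(N-2)/2}\le6\,\Sigma\,D^{-(N+1)/2}\,e^{-\delta(N-2)/(12m^2)}.$$
For $m\le N^{1/2-\delta}$ and large $N$, this is at most $|z_m|^{-1}D^{-(N+1)/2}$.

The two remaining terms sum to $2|z_m|^{-1}D^{-(N+1)/2}\cos\chi(u)$. The phase $\chi$ is monotone, and for large $m_0$ it satisfies
$$|\chi'|=\frac{(N+1)\vartheta_m}{D}\ge(1-\delta)\frac{2N}\pi .$$
So $\cos\chi$ equals $+1$ and $-1$ alternately at no fewer than $(1-3\delta)\frac{4N}{\pi^2m}-1$ points of $I_m$. At these points $G^{(N)}$ alternates in sign, and
$$|G^{(N)}|\ge N!\,|z_m|^{-1}3^{-(N+1)/2}.\tag{7}$$

Join these lists of points, discarding at most one point per interval to keep the signs alternating. The sum of $1/m$ over odd $m\in[m_0,N^{1/2-\delta}]$ is $(\frac14-\frac\delta2)\log N-O_\delta(1)$. We obtain at least
$$(1-5\delta)\,\pi^{-2}N\log N-O_\delta(N)$$
alternations. Since $\sqrt3<2$, (5) and (7) show that $|G^{(N)}|\ge2(\vartheta/2)^n\sup|G^{(N)}|$ at all these points, for large $N$.

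**Passing to $n$ features.** For $h>0$, let
$$F_h(t)=h^{-N}\sum_{r=0}^N(-1)^{N-r}\binom Nr\,g(e^{rh}t).$$
Since $G^{(N+1)}$ is bounded, $F_h(e^u)\to G^{(N)}(u)$ uniformly on $\mathbb R$ as $h\to0$. For small $h$, the function $F_h$ has the form (2) and its coefficients sum to zero. It keeps all the alternations, at resolution $(\vartheta/2)^n$. Since $\delta$ was arbitrary, the theorem follows. ∎

### A.2 Proof of Theorem 3.3

Here $\tau=0$, and $m$ ranges over the positive odd integers. Equation (3) becomes
$$G(u)=\frac12+\frac1\pi\sum_m\frac1m\,{\rm sech}(u-\log\pi m).\tag{8}$$

**A wave packet.** Let $\omega=\lfloor(n-1)/16\rfloor$ and $I=[0,\log2]$. Define the entire functions
$$W(v)=\sqrt{\frac\omega\pi}\int_Ie^{-\omega(v-v')^2}dv',\qquad\varphi(v)=e^{i\omega v}W(v),\qquad\psi(v)=\varphi(v+\tfrac{i\pi}2)+\varphi(v-\tfrac{i\pi}2).$$
For real $v$ and real $\sigma$ with $|\sigma|\le1$,
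$$|\psi(v+i\sigma)|\le2\sqrt\omega\,\exp\big(9.2\,\omega-\omega\,{\rm dist}(v,I)^2\big),\tag{9}$$
because $(1+\frac\pi2)+(1+\frac\pi2)^2<9.2$.

The Fourier transforms satisfy $\hat\psi(\xi)=2\cosh(\pi\xi/2)\hat\varphi(\xi)$ and $\widehat{\rm sech}(\xi)=\pi/\cosh(\pi\xi/2)$. Hence $\psi*{\rm sech}=2\pi\varphi$. Moreover $|\int\psi|=2|\hat W(-\omega)|\le2e^{-\omega/4}$. By (8),
$$(\psi*G)(u)=2\sum_m\frac1m\,\varphi(u-\log\pi m)+O(e^{-\omega/4}),$$
uniformly in $u$.

**Discretization.** We use the following error bound [TW14, Theorem 5.1]. Suppose that $H$ is holomorphic in $|{\rm Im}\,v|<1$, tends to zero uniformly at infinity in this strip, and has $L^1$ norm at most $B$ on each horizontal line in it. Then
$$\Big|h\sum_{j\in\mathbb Z}H(jh)-\int_{\mathbb R}H\Big|\le\frac{2B}{e^{2\pi/h}-1}.$$

Apply this to $H(v)=\psi(v)G(u-v)$ with $h=1/(2\omega)$. The function $G$ is bounded on the strip, so (9) gives $B\le Ce^{9.2\omega}$. The error is therefore $O(e^{-\omega})$. The terms with $|jh|>4$ also total $O(e^{-\omega})$, by (9) and the inequality $(4-\log2)^2>10.9$.

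Now set
$$F(t)=h\sum_{|j|\le8\omega}{\rm Re}\,\psi(jh)\;g(e^{-jh}t).$$
This sum has at most $n$ terms, with rates in $[e^{-4},e^4]$. After a rescaling of time it has the form (2) with $\kappa=e^8$. Uniformly in $y>0$, it satisfies
$$F(\pi y)=2\,{\rm Re}\sum_m\frac{(y/m)^{i\omega}}m\,W\Big(\log\frac ym\Big)+O(e^{-\omega/4}).\tag{10}$$

**Counting sign changes.** Let $d(v)$ be the distance from $v$ to $\{0,\log2\}$. The Gaussian tail bound gives $|W(v)-\mathbf 1_I(v)|\le e^{-\omega d(v)^2}$. The sum of $1/m$ over those $m$ with $\log m$ in a unit interval is uniformly bounded. So (10) shows that $\|F\|\le C$.

Let $j$ be an integer with $2\le j\le J$, and let $y\in[j+\frac14,j+\frac34]$. For every positive integer $k$ we have $|\log(y/k)|\ge1/(4j+4)$. Taking $k=m$ and $k=2m$ gives $d(\log(y/m))\ge1/(4J+4)$. Since $J\le n^{1/3}$, (10) becomes
$$F(\pi y)=2\,{\rm Re}\big(y^{i\omega}E_j\big)+O\big(e^{-cn^{1/3}}\big),\qquad E_j=\sum_{\substack{j/2<m\le j\\ m\ \rm odd}}m^{-1-i\omega}.$$

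The sums $E_{2k}$ and $E_{2k+1}$ differ by a single term, of modulus $1/(2k+1)$. So whenever $3\le2k+1\le J$, one of them has modulus at least $1/(2J)$.

On the corresponding interval of $y$, the phase $\omega\log y$ increases by at least $\omega/(4k+4)$. For large $n$, this gives at least $\frac\omega{4\pi(k+1)}-1$ points at which $F$ alternates in sign and $|F|\ge1/(2J)$.

Joining these lists over $k$ yields at least $c\,\omega\log J-O(J)$ alternations. Since $\|F\|\le C$, this proves the theorem. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4.2

Let $F$ be as in (2), with $\|F\|=1$, and put $\mu(s)=\sum_rc_ra_r^{-s}$.

We use Turán's lemma in the following form [Naz93, Theorem I]. There is an absolute constant $C_0$ such that, for every sum $p(\omega)=\sum_{r=1}^nd_re^{i\lambda_r\omega}$ with real $\lambda_r$ and all intervals $E\subset I$,
$$\sup_I|p|\le\big(C_0|I|/|E|\big)^{n-1}\sup_E|p|.$$

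**A lower bound for the Mellin transform of $g$.** Let $s=-\frac12+i\omega$. For $z\notin[0,\infty)$,
$$\int_0^\infty\frac{t^s}{t-z}\,dt=-\frac{\pi(-z)^s}{\sin\pi s}.$$
We may integrate (3) term by term, because the $m$-th integrand has $L^1$ norm $O(|z_m|^{-3/2})$. This gives
$$\tilde g(s):=\int_0^\infty(g(t)-\rho)\,t^{s-1}dt=-\frac\pi{\sin\pi s}\sum_{m\ \rm odd}\frac{(-z_m)^s}{z_m}.$$
Here $|\sin\pi s|=\cosh\pi\omega$. For $m>0$, the terms indexed by $\pm m$ have modulus $|z_m|^{-3/2}e^{\pm\omega(\pi-\vartheta_m)}$.

Divide the sum of the moduli of all terms with $m\neq1$ by the modulus of the term $m=1$, and let $\omega\to+\infty$. If $\tau>0$, the ratio tends to $0$, by dominated convergence. If $\tau=0$, it tends to
$$\sum_{m\ge3,\ \rm odd}m^{-3/2}\le\frac12\int_2^\infty v^{-3/2}dv<1.$$
So there is an $\omega_0=\omega_0(\rho)\ge0$ such that
$$|\tilde g(-\tfrac12+i\omega)|\ge c\,e^{-\pi\omega/2}\qquad(\omega\ge\omega_0).\tag{11}$$

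**Bounding $\mu$.** Define the finite quantities
$$M=\sup_{\omega\in\mathbb R}\frac{|\mu(-\frac12+i\omega)|}{|1+i\omega/n|^n},\qquad R=\int_0^\infty|F(t)-F(0)|\,t^{-3/2}dt .$$
On ${\rm Re}\,s=-\frac12$, the Mellin transform of $F-F(0)$ is $\mu\tilde g$, and its modulus is at most $R$. By (11), $|\mu(-\frac12+i\omega)|\le C^nR$ on $E=[\omega_0,\omega_0+n]$. Turán's lemma, applied on the smallest interval containing $E$ and a given $\omega$, yields
$$M\le C^nR.\tag{12}$$

Put $\zeta=s+\frac12$. Since $1\le a_r\le\kappa$:

- the function $\mu(s)(1+\zeta/n)^{-n}$ is bounded and holomorphic for ${\rm Re}\,\zeta\ge0$;
- the function $\kappa^\zeta\mu(s)(1-\zeta/n)^{-n}$ is bounded and holomorphic for ${\rm Re}\,\zeta\le0$.

Both have modulus at most $M$ on the boundary line. By the Phragmén–Lindelöf principle, the same bound holds throughout their half-planes. We also have $(1+v/n)^n\le\lambda^{-n}e^{\lambda v}$ for $v\ge0$ and $0<\lambda\le1$. Taking $\lambda=\vartheta/8<\frac15$ gives
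$$|\mu(s)|\le C^nM\,e^{\vartheta|s|/8}\max\big(1,\kappa^{-{\rm Re}\,s}\big)\qquad(s\in\mathbb C).\tag{13}$$

**Early times.** The function $g$ is holomorphic in $|z|<\pi$, so its Taylor coefficients at $0$ satisfy $|g_j|\le C3^{-j}$. Since $F(z)=\sum_jg_j\,\mu(-j)z^j$, (13) gives
$$|F(z)-F(0)|\le C^nM\kappa|z|\qquad(|z|\le1/\kappa).\tag{14}$$
Hence $|F(t)-F(0)|\le\min(2,\Lambda t)$ for all $t\ge0$, where $\Lambda=\kappa(2+C^nM)$. Integrating gives $R\le6\sqrt\Lambda$. Together with (12), this gives $M^2\le C^n\kappa(1+M)$, and so
$$M\le C^n\kappa.\tag{15}$$

**Later times.** For $s=\xi+i\omega$ with $\xi\ge1$, let
$$H(s)=\int_0^\infty(1-g(t))\,t^{s-1}dt.$$
In the sector $|\arg t|\le\vartheta/2$, the function $g$ has no poles and $|1-g(t)|\le Ce^{-|t|/2}$. Rotating the ray of integration to $\arg t=\pm\vartheta/2$, according to the sign of $\omega$, shows that
$$|H(s)|\le C\,2^\xi\,\Gamma(\xi)\,e^{-\vartheta|\omega|/2}.$$

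Mellin inversion and analytic continuation give, for $|\arg z|\le\vartheta/4$,
$$F(\infty)-F(z)=\frac1{2\pi}\int_{\mathbb R}H(s)\,\mu(s)\,z^{-s}\,d\omega .$$
By (13), the integrand decays like $e^{-\vartheta|\omega|/8}$. Using (15) and $\Gamma(\xi)\le\xi^\xi$, we obtain
$$|F(z)-F(\infty)|\le C^n\kappa\,\big(3\xi/|z|\big)^\xi\qquad(\xi\ge1,\ |\arg z|\le\vartheta/4).\tag{16}$$

**Conclusion.** Recall that $L=n+\log(\kappa/\epsilon)$. Use (14) and (15) in the disc $|z|\le1/\kappa$, and (16) with $\xi=1$ outside it. This gives $|F|\le e^{C_1L}\epsilon$ on $\Omega$, for a constant $C_1=C_1(\rho)$.

Enlarging $C_1$ if necessary, (16) with $\xi=L$ gives $|F(t)-F(\infty)|<\epsilon$ for $t\ge C_1L$. Lemma 4.1, with $\delta=\epsilon$ and with $C_1L$ in place of $L$, now yields ${\rm alt}_\epsilon(F)\le CL\log(\kappa L)$. ∎
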